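# A Pairwise Minimum Energy Filter for Multirobot Localisation and the Memory It Needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study collaborative localisation for $n$ robots that communicate only in pairs, by a two-way exchange whenever one measures another, with no assumption on who meets whom. We show that the minimum energy filter on $\mathrm{SE}(3)^n$ decouples along the characteristics of its Hamilton–Jacobi equation. For the quadratic model that underlies second-order minimum energy filters and Extended Kalman Filters, this gives a finite-dimensional filter that is exact in real arithmetic. With $O(n)$ numbers per robot, the team retains the centralised solution. With $O(n^2)$ numbers, each robot has the optimal estimate from all data that could have reached it. Both orders are best possible: when noise weights are arbitrary, a deterministic filter with continuous updates and a smaller order of memory loses an unbounded factor in worst-case error. For finite word lengths we give a second filter, which uses $O(n^{5/2}\log T\log(nT\Gamma/\delta))$ bits for $T$ events, accuracy $\delta$ and a conditioning bound $\Gamma$.

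## 1. Introduction

Robots that measure one another can localise far more accurately than robots working alone, particularly when landmarks are scarce. Each relative measurement also makes their estimation errors dependent. A filter that overlooks this dependency counts the same information repeatedly and becomes over-confident.

Roumeliotis and Bekey (2002) account for the dependency by distributing a joint Extended Kalman Filter (EKF) across the team. Henderson et al. (2020) do the same for a second-order minimum energy filter on $\mathrm{SE}(3)^n$, storing $O(n)$ numbers on each robot, and Henderson et al. (2021) add inertial sensors. In these filters, every measurement triggers an update that must reach every robot. Kia et al. (2016) shorten the update message by storing $O(n^2)$ numbers per robot, and Kia et al. (2018) move that storage to a server. Both still need team-wide delivery to reproduce the joint filter.

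Known ways of avoiding the broadcast sacrifice either accuracy or bounded memory. Carrillo-Arce et al. (2013) replace cross-covariances by conservative bounds, and Luft et al. (2018) approximate them. De Carli et al. (2026) preserve sparsity by replacing process noise with a forgetting factor. Leung et al. (2010) recover the centralised estimate by forwarding raw measurements, which accumulate while part of the team is out of contact.

Henderson et al. (2020) close by proposing to quantify the performance that a minimum energy filter loses when its communication is restricted. In this paper we answer that question for robots that talk only when they meet. Some loss is inevitable, since a robot cannot use data that no chain of meetings could have brought to it. We determine the order of memory at which this becomes the only loss.

- **Theorem 1.** The exact nonlinear value function can be recovered from one record per robot, updated only at that robot's own measurements and meetings. These records are functions on $\mathrm{SE}(3)^n$.
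- **Theorem 2.** For a strictly convex quadratic model, a record consists of $O(n)$ real numbers. A robot that keeps the latest known record of each teammate obtains exactly the optimal estimate from its causal past, for every pattern of meetings.
- **Theorem 3.** With fewer than about $n^2/16$ continuously updated real numbers per robot, a deterministic pairwise filter has unbounded worst-case loss over the class of noise weights. With unrestricted communication, the same holds below about $n/16$.
- **Theorem 4.** If the quadratic model is polynomially conditioned, $n^{5/2}$ bits per robot suffice, up to logarithmic factors, to match the estimate of Theorem 2 to any inverse polynomial accuracy.

Theorems 2 and 3 settle the order of memory counted in real numbers. They do not settle it in bits, where we leave a gap between $n^2$ and $n^{5/2}$.

Several ingredients are classical. The minimum energy formulation is due to Mortensen (1968). The reduction of a Riccati equation to a linear Hamiltonian system appears in Kalman and Bucy (1961) and Reid (1972). Our observation is that this system is local to the robots taking part in each measurement, and that its rows can be combined even when they date from different times. Theorem 3 combines an indexing argument from communication complexity with the Borsuk–Ulam theorem, used as in DeVore et al. (1989). Theorem 4 uses the clocks of Lamport (1978). It also borrows from the theory of asynchronous automata the idea of cutting a history according to who has seen each part (Zielonka, 1987; Mukund and Sohoni, 1997; Genest and Muscholl, 2006).

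Section 2 fixes notation and Section 3 states the problem. Section 4 contains the theorems and their proofs, Section 5 works through a small example, and Section 6 concludes.

## 2. Preliminaries

### 2.1 Notation

We write $\|x\|_W^2=x^\top Wx$, and $(\cdot)^\wedge:\mathbb R^6\to\mathfrak{se}(3)$ for the usual identification. The adjoint maps $\mathrm{Ad}$ and $\mathrm{ad}$ are regarded as $6\times6$ matrices. For a function $g$ of several poses, $\nabla_i g\in\mathbb R^6$ is defined by

$$\eta^\top\nabla_i g=\frac{d}{d\theta}\,g(\dots,X_i\exp(\theta\eta^\wedge),\dots)\Big|_{\theta=0}.$$

For a function of vectors, $\nabla_i$ is the ordinary partial gradient. A set *separates* two objects if it contains exactly one of them.

### 2.2 Events and Views

An *event* occurs at a positive time and has one or two participating robots. An event with two participants is a *meeting*. Each robot has finitely many events in any bounded time interval, and they occur at distinct times.

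We write $f\le e$ if there is a chain of events from $f$ to $e$ in which each step goes from an event of some robot to that robot's next event. The *causal past* of $e$ is ${\downarrow}e=\{f:f\le e\}$, which includes $e$.

A *view* is a finite set of events that contains the causal past of each of its members. A view contains an initial segment of each robot's events, so it is determined by the last event of each robot in it. Unions and intersections of views are views.

## 3. Problem Formulation

### 3.1 Kinematics and Measurements

Following Henderson et al. (2020), robot $i\in\{1,\dots,n\}$ has pose $X_i\in\mathrm{SE}(3)$ and kinematics

$$\dot X_i=X_i(u_i-B_i\epsilon_i)^\wedge. \tag{1}$$

Here $u_i$ is the measured velocity, assumed piecewise continuous, $\epsilon_i$ is its error, and $B_i$ is invertible.

Each event $e$ carries a smooth cost $g_e\ge0$ that depends on the poses of its participants at that time. The costs used by Henderson et al. are weighted versions of

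$$\tfrac12\|X_i\bar y-\bar l\|^2\qquad\text{and}\qquad\tfrac12\|X_i\bar z-X_j\bar m_j\|^2,$$

for a measurement $y$ of a landmark $l$ and a measurement $z$ of a marker $m_j$ on robot $j$. Bars denote homogeneous coordinates. An event without a measurement has $g_e=0$.

### 3.2 Communication

The prior is known to all robots. A filter is *pairwise* if messages pass only between the two participants of a meeting. We assume that this exchange succeeds in both directions. Nothing is assumed about connectivity or about the time between meetings.

The output of a pairwise filter at $e$ can depend only on the data in ${\downarrow}e$. By *memory* we mean what a robot retains from one event to the next.

### 3.3 Cost Functional

For a view $D$, let $t_i$ be the time of robot $i$'s last event in $D$, or $0$ if it has none. Define

$$J_D=J_0(\boldsymbol X(0))+\frac12\sum_i\int_0^{t_i}\|\epsilon_i\|^2\,dt+\sum_{e\in D}g_e. \tag{2}$$

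The prior cost $J_0\ge0$ is assumed continuously differentiable. A squared logarithmic distance qualifies after smoothing near rotations by $\pi$.

The value function $V_D$ is the infimum of $J_D$ over solutions of (1) with prescribed final poses $X_i(t_i)$. Its minimisers are the minimum energy estimates. Taking $D$ to be all events up to a given time gives the centralised problem. Our aim is to solve the problem for $D={\downarrow}e$ at every event $e$.

### 3.4 Quadratic Model

Finite-dimensional filters replace (2) by a quadratic cost in local coordinates. Robot $i$ has variables $x_i^0,x_i^1,\dots\in\mathbb R^d$, one for time zero and one for each of its events. The dimension $d$ is fixed, and equals 6 for poses. Write $x_i^+$ for the variable of participant $i$ at event $e$, and $x_i^-$ for the preceding one. The model is

$$J_D=J_0(x^0)+\sum_{e\in D}c_e,\qquad c_e=\sum_{i\in e}\frac12\big\|x_i^+-F_{e,i}x_i^--b_{e,i}\big\|^2_{Q_{e,i}^{-1}}+g_e. \tag{3}$$

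Here $J_0$ is quadratic, $g_e$ is a quadratic function of the participants' variables $x_i^+$, each $F_{e,i}$ is invertible, and each $Q_{e,i}$ is positive definite.

We assume that $J_D$ is strictly convex for every view. This is automatic if $J_0$ is strictly convex and every $g_e$ is convex, but indefinite measurement Hessians are also allowed.

The last variable of each robot in $D$ is called *final*. Minimising $J_D$ over the other variables gives $V_D$. We denote its minimiser by $\hat x_D$ and its inverse Hessian by $\Sigma_D$.

The Hessians and correction steps of Henderson et al. (2020), and those of the joint EKF, come from models of the form (3) with coefficients evaluated along the centralised estimate. Without a broadcast, the participants evaluate the coefficients along their own estimates. Exactness in Theorems 2 and 4 refers to (3) with the coefficients actually used.

## 4. Results

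We first decouple the nonlinear problem and then specialise to the quadratic model. The lower bounds and the finite-precision filter follow.

### 4.1 Decoupling the Nonlinear Filter

Instead of a share of the value function, each robot stores its own component of the extremal trajectories. These are indexed by the initial configuration $\xi\in\mathrm{SE}(3)^n$. The *record* of robot $i$ is the function $\xi\mapsto(X_i,p_i,S_i)$, which gives a pose, a costate in $\mathbb R^6$ and an accumulated cost. Initially

$$X_i=\xi_i,\qquad p_i=\nabla_iJ_0(\xi),\qquad S_i=0.$$

Between events, with $\Omega_i=u_i+B_iB_i^\top p_i$,

$$\dot X_i=X_i\Omega_i^\wedge,\qquad\dot p_i=\mathrm{ad}_{\Omega_i}^\top p_i,\qquad\dot S_i=\tfrac12\|B_i^\top p_i\|^2. \tag{4}$$

At an event $e$ with $|e|$ participants, each participant sets

$$p_i\leftarrow p_i+\nabla_ig_e,\qquad S_i\leftarrow S_i+g_e/|e|. \tag{5}$$

Equation (4) needs no communication, and (5) needs only the other participant's record. Robots outside the event do nothing.

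**Theorem 1.** *Under the assumptions of Sections 3.1–3.3, let $D$ be any view. Take each robot's record just after its last event in $D$, or its initial record if it has none. Then, for all $\boldsymbol Z\in\mathrm{SE}(3)^n$,*

$$V_D(\boldsymbol Z)=\min\Big\{J_0(\xi)+\sum_iS_i(\xi)\ :\ X_i(\xi)=Z_i\text{ for all }i\Big\}. \tag{6}$$

*Proof:* Along (4), the vector $\mathrm{Ad}_{X_i}^{-\top}p_i$ is constant. Hence $p_i$, and with it the translational velocity, grows at most linearly in the position. Solutions therefore exist for all time.

For each $\xi$, the records describe a solution of (1) with $\epsilon_i=-B_i^\top p_i$ and cost $J_0(\xi)+\sum_iS_i(\xi)$. So every value on the right of (6) is at least $V_D(\boldsymbol Z)$.

The infimum defining $V_D(\boldsymbol Z)$ is attained. Along a minimising sequence the errors are bounded in $L^2$, so a subsequence converges weakly. Since (1) is affine in $\epsilon_i$, the trajectories integrated backwards from $\boldsymbol Z$ converge uniformly to the trajectory of the limit, by Gronwall's inequality and the Arzelà–Ascoli theorem. The cost is lower semicontinuous under this convergence.

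For a minimiser, put $\Omega_i=u_i-B_i\epsilon_i$ and $p_i=-B_i^{-\top}\epsilon_i$. Vary $X_i$ to $X_i\exp(\theta\eta^\wedge)$, where $\eta$ is Lipschitz and $\eta(t_i)=0$. The velocity changes at first order by $\dot\eta+\mathrm{ad}_{\Omega_i}\eta$. Writing $t_e$ for the time of $e$, stationarity gives

$$\eta(0)^\top\nabla_iJ_0+\int_0^{t_i}p_i^\top(\dot\eta+\mathrm{ad}_{\Omega_i}\eta)\,dt+\sum_{e\in D,\ i\in e}\eta(t_e)^\top\nabla_ig_e=0.$$

Substitute $\eta(t)=-\int_t^{t_i}\dot\eta$. Since $\dot\eta$ is an arbitrary bounded function, almost everywhere

$$p_i(t)=\nabla_iJ_0+\int_0^t\mathrm{ad}_{\Omega_i}^\top p_i\,d\tau+\sum_{i\in e,\ t_e\le t}\nabla_ig_e.$$

This is the costate equation of (4) and (5), with its initial condition. By uniqueness of solutions, applied between successive events, the minimiser is the trajectory indexed by $\xi=\boldsymbol X(0)$. $\square$

### 4.2 Pairwise Filter Formulation

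For the quadratic model, the record of robot $i$ is a pair of affine maps $x_i(\xi)$ and $p_i(\xi)$ from $\mathbb R^{nd}$ to $\mathbb R^d$. It consists of $2d(nd+1)$ coefficients. Initially $x_i(\xi)=\xi_i$ and $p_i(\xi)=\nabla_iJ_0(\xi)$.

*Propagation step.* At an event $e$, each participant computes, in this order,

$$p_i\leftarrow F_{e,i}^{-\top}p_i,\qquad x_i\leftarrow F_{e,i}x_i+b_{e,i}+Q_{e,i}p_i. \tag{7}$$

*Measurement update.* The participants share the coefficients of $g_e$ and their maps $x_i$, and set

$$p_i\leftarrow p_i+\nabla_ig_e\big((x_j)_{j\in e}\big). \tag{8}$$

Both steps take affine maps to affine maps. A meeting requires the exchange of $O(n)$ numbers.

**Theorem 2.** *Consider the strictly convex model (3), with any sequence of events and exact real arithmetic.*

*(a) For any view $D$, stack the robots' last records in $D$ as $x=A\xi+a$ and $p=\Lambda\xi+\lambda$. Then $A$ and $\Lambda$ are invertible, and*

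$$\hat x_D=a-A\Lambda^{-1}\lambda,\qquad\Sigma_D=A\Lambda^{-1}. \tag{9}$$

*In particular, the current records determine the centralised solution.*

*(b) There is a pairwise filter that stores $2nd(nd+1)$ real numbers and $n$ event counters on each robot, and outputs $\hat x_{{\downarrow}e}$ and $\Sigma_{{\downarrow}e}$ at every event $e$.*

*Proof:* (a) Take any values of the variables of $D$. For the $k$th event $e$ of robot $i$, write $F_i^k=F_{e,i}$ and define

$$q_i^k=Q_{e,i}^{-1}\big(x_i^k-F_i^kx_i^{k-1}-b_{e,i}\big),\qquad p_i^k=q_i^k+\nabla_ig_e,$$

with $p_i^0=\nabla_iJ_0$. Differentiating (3) gives

$$\frac{\partial J_D}{\partial x_i^k}=\begin{cases}p_i^k&\text{if }x_i^k\text{ is final},\\[2pt] p_i^k-(F_i^{k+1})^\top q_i^{k+1}&\text{otherwise}.\end{cases} \tag{10}$$

Call a trajectory *extremal* if (10) vanishes for every variable that is not final. This means $q_i^{k+1}=(F_i^{k+1})^{-\top}p_i^k$, which together with the two definitions above is precisely the recursion (7) and (8). Since $D$ is a view, this recursion refers only to events in $D$. Thus there is exactly one extremal for each initial value $\xi$. Its final variables are $A\xi+a$ and its final costates are $\Lambda\xi+\lambda$.

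By strict convexity, there is also exactly one extremal for each choice of final variables, namely the constrained minimiser of $J_D$. Hence $\xi\mapsto A\xi+a$ is a bijection. The gradient of $V_D$ is the gradient of $J_D$ in the final variables at that minimiser, so (10) gives

$$\nabla V_D(A\xi+a)=\Lambda\xi+\lambda.$$

The Hessian of $V_D$ is therefore $\Lambda A^{-1}$. It is positive definite, so $\Lambda$ is invertible. Setting the gradient to zero gives (9).

(b) Each robot keeps a table containing one record for every robot, labelled by that robot's event count. The table starts with the initial records. At a meeting, the participants exchange tables and keep the record with the larger count for each robot. These are the last records in the union of their two views. At every event, the records of the participants are then updated by (7) and (8). By induction, the table after $e$ holds the last records in ${\downarrow}e$, and (a) applies. $\square$

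The same rule for merging tables accepts any additional messages that happen to arrive, including delayed, duplicated or one-way messages. The result is always the exact solution for the union of the views received.

If (3) is the negative log-density of a linear Gaussian model with a fixed sequence of events, then $\hat x_{{\downarrow}e}$ is the conditional mean given the data in ${\downarrow}e$. In that case no pairwise filter has smaller mean square error, whatever its memory.

### 4.3 Lower Bounds on Memory

The lower bounds already hold when all attitudes are known. A *position problem* is an instance of (3) with $d=3$, $F_{e,i}=\boldsymbol I$, $b_{e,i}=0$, a prior $\frac12\sum_i\|x_i^0\|_{P_i}^2$, and measurement costs of the form

$$0,\qquad\tfrac12\|x_i-z\|_W^2\qquad\text{or}\qquad\tfrac12\|x_i-x_j-z\|_W^2.$$

The weights $P_i$, $Q_{e,i}^{-1}$ and $W$ are positive definite and may vary between events. The weights of an event are part of the data received by its participants.

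Let $D={\downarrow}e$, let $i$ participate in $e$, and let $\Sigma_{ii}$ be the corresponding block of $\Sigma_D$. The *loss* of a filter is the least $\kappa$ for which its output $\tilde x_i$ always satisfies

$$\big|\zeta^\top(\tilde x_i-x_i)\big|^2\le2\kappa\,\big(\zeta^\top\Sigma_{ii}\zeta\big)\,J_D(x) \tag{11}$$

for every $\zeta\in\mathbb R^3$ and every true trajectory $x$, where $x_i$ is the true position at $e$. Here $J_D(x)$ is the energy of the true errors. The minimum energy estimate has loss at most 1. This follows from the Cauchy–Schwarz inequality, because $J_D(x)\ge\frac12\|x_{\rm final}-\hat x_D\|^2_{\Sigma_D^{-1}}$.

**Theorem 3.** *Let $m=\lfloor(n-1)/4\rfloor\ge1$ and $L\ge1$. Consider a deterministic filter whose memory on each robot is either $M$ bits, or $M$ real numbers updated continuously in the old memories and the new data. The filter may know the participants of all events in advance. Suppose that either*

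*(a) the filter is pairwise and $M<m^2$, or*

*(b) communication is unrestricted and $nM<m^2$.*

*Then there is a position problem with $O(n^2)$ events, and all weights between $\boldsymbol I$ and $(1+3L)\boldsymbol I$, on which the loss is at least $cL/n^8$. Here $c>0$ is an absolute constant. In particular, the loss is unbounded over all position problems.*

*Proof:* We use inner robots $1,\dots,2m$, their twins $1',\dots,(2m)'$, and a courier. Any other robots are idle. Write positions as $(\alpha,\beta,\gamma)$.

Every weight has the form $\boldsymbol I+L\sum uu^\top$, summed over directions $u$ that we call *stiff*. The component of a residual along such a direction is a *stiff residual*. In the prior, all coordinates are stiff except $\gamma$ for the inner robots and twins. In propagation, all coordinates are stiff unless we *release* them. Measured values are zero unless stated otherwise.

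Fix a matrix $\Theta\in[-1,1]^{m\times m}$ and a standard basis vector $v\in\mathbb R^m$. There are three phases.

1. Each inner robot meets its twin. The measurement is stiff in $\gamma$.

2. For each $k=1,\dots,m$, the courier does the following.
   - It releases $\alpha$ and $\beta$, and takes a landmark measurement that is stiff in both.
   - It meets the robots $l=1,\dots,m$ in turn. For odd $l$ it releases $\alpha$, and the stiff measurement direction is $(1,-1,\Theta_{kl})$. For even $l$ it releases $\beta$, and the direction is $(-1,1,\Theta_{kl})$.
   - It meets robot $m+k$, with stiff direction $(1,0,1)$ if $m$ is odd and $(0,1,1)$ if $m$ is even.

3. Each twin $l'$ with $l\le m$ takes a landmark measurement with value $(0,0,v_l)$, stiff in $\gamma$. The courier then meets all the twins in order, without measuring them.

Suppose all stiff residuals vanish. Robot $l$ and its twin then stay at a common point $(0,0,\gamma_l)$, and the courier has $\gamma=0$. In Phase 2, the meeting with robot $l\le m$ sets the released coordinate equal to the other of $\alpha,\beta$ plus $\Theta_{kl}\gamma_l$. The courier thus accumulates a sum, and the meeting with robot $m+k$ forces $\gamma_{m+k}=\sum_l\Theta_{kl}\gamma_l$. Phase 3 then gives

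$$\gamma_{m+k}=(\Theta v)_k. \tag{12}$$

These relations also define a trajectory $x$ on which all stiff residuals vanish and all coordinates lie in $[-1,1]$. Let $e$ be the courier's meeting with twin $(m+k)'$. Since there are $O(m^2)$ events,

$$J_{{\downarrow}e}(x)=O(m^2). \tag{13}$$

Now take an arbitrary trajectory, and let $\gamma$ be the third coordinate of that twin at $e$. The derivation of (12) expresses $\gamma-(\Theta v)_k$ as a linear combination of the $O(m^2)$ stiff residuals in ${\downarrow}e$. It combines the $m+1$ meeting residuals for row $k$ with $O(m)$ telescoping chains of other residuals, each with a multiplier of size at most 1. All coefficients are therefore $O(m)$. Applying the Cauchy–Schwarz inequality to the linear parts gives

$$\Sigma_{\gamma\gamma}=\max_{x\ne0}\frac{\gamma^2}{x^\top\nabla^2J_{{\downarrow}e}\,x}=O(m^4/L). \tag{14}$$

In case (a), consider the courier's memory at the end of Phase 2 as a function of $\Theta$. In case (b), consider the joint memory of the team. Neither depends on $v$.

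For real memory this function is continuous and has fewer than $m^2$ components. The Borsuk–Ulam theorem states that a continuous map from the unit sphere of $\mathbb R^r$ to $\mathbb R^{r-1}$ takes the same value at some antipodal pair. So some $\Theta$ of Frobenius norm 1 gives the same memory as $\Theta'=-\Theta$. For memory in bits, two of the $2^{m^2}$ sign matrices give the same memory. In either case there are indices with $|\Theta_{kl}-\Theta'_{kl}|\ge2/m$.

Let $v$ be the $l$th basis vector. The data of Phase 3 do not depend on $\Theta$. In case (a), only the courier and the twins take part in that phase, and the twins enter it with memories independent of $\Theta$. So in both cases twin $(m+k)'$ produces the same output at $e$ for $\Theta$ and $\Theta'$. By (12), its error is at least $1/m$ in one of the two problems. Substituting (13) and (14) into (11) gives $m^{-2}\le\kappa\cdot O(m^6/L)$. $\square$

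Part (a) matches the table of Theorem 2(b), and part (b) matches the record of Theorem 2(a). The worst-case loss thus passes from unbounded to none within a constant factor of memory.

### 4.4 Finite Word Length

The records of Section 4.2 generally grow exponentially. For one scalar robot with unit weights and repeated landmark measurements, their coefficients are Fibonacci numbers. The team can restart the records, with the current value function as the prior, whenever all robots share the same view. This may never happen under arbitrary meetings, so we give a second filter that only adds and minimises quadratic functions.

**Theorem 4.** *Let $T\ge2$, $\Gamma\ge1$ and $0<\delta<1$ be given. In the model (3), suppose that at most $T$ events occur, that the coefficients of $J_0$ and of every $c_e$ have absolute value at most $\Gamma$, and that $\nabla^2J_D\succeq\Gamma^{-1}\boldsymbol I$ for every view. Then a deterministic pairwise filter with memory and messages of*

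$$O\big(n^{5/2}\log T\,\log(nT\Gamma/\delta)\big)\text{ bits}$$

*outputs $\hat x_{{\downarrow}e}$ and $\Sigma_{{\downarrow}e}$ to within $\delta$ in each entry at every event $e$.*

Each robot will partition its view into blocks and keep one quadratic function per block. The blocks must be coarse enough to store, yet fine enough that overlapping views can be joined without counting an event twice. Put $s=\lceil\sqrt n\rceil$ and $\ell=\lceil\log_2T\rceil$.

*Windows.* The *tick* of an event is one more than the largest earlier tick of its participants, or 0 if there is none. A *window* is a dyadic subinterval of $\{0,\dots,2^\ell-1\}$. We identify it with the set of events whose ticks it contains.

*Claims.* A window $I$ is *light at $e$* if at most $s$ robots have their last event of ${\downarrow}e$ in $I$. In that case each participant of $e$ *claims* the set ${\downarrow}e\cap I$ on $I$. Let $C_D(i,I)$ be the last claim made by robot $i$ on $I$ at an event of $D$, or the empty set if there is none. It grows with $D$. The *window of $f$ in $D$* is the largest $I$ such that $f\in C_D(i,I)$ for some $i$, if one exists.

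*Thin views.* A robot *exits* a view $Y\subseteq D$ in $I$ if its last event in $Y$ lies in $I$ and is not its last event in $D$. We call $Y$ *thin in $I$*, relative to $D$, if at most $s$ robots do so. If $I$ is light at $e\in D$, then ${\downarrow}e$ is thin in $I$.

*Blocks.* Let $\mathcal Y(D)$ be the family generated, under unions and intersections, by the empty set and the causal pasts of the robots' last events in $D$. Two events lie in the same *block* of $D$ if they have the same window $I$ and are separated neither by a claim $C_D(i,I)$ nor by a member of $\mathcal Y(D)$ that is thin in $I$. An event without a window is a block on its own.

**Lemma 5.** *(a) If $D'\subseteq D$ are views, every block of $D'$ lies in a block of $D$.*

*(b) The union of two views $D_1$ and $D_2$ can be partitioned into blocks of $D_1$ and blocks of $D_2$.*

*Proof:* (a) We start with two observations.

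First, let $e\in D\setminus D'$. A chain from an event of $D'$ to $e$ leaves $D'$ at the last event of some robot in $D'$. Hence ${\downarrow}e\cap D'$ is a union of generators of $\mathcal Y(D')$. Every generator of $\mathcal Y(D)$ is either such a set ${\downarrow}e$ or a generator of $\mathcal Y(D')$. So $Y\in\mathcal Y(D)$ implies $Y\cap D'\in\mathcal Y(D')$.

Second, a robot that exits $Y\cap D'$ relative to $D'$ also exits $Y$ relative to $D$, at the same event. So if $Y$ is thin in $I$, then $Y\cap D'$ is thin in every window contained in $I$.

Now let $f\ne f'$ share a block of $D'$, with window $I'$. We show that no claim $C_D(i,I)$ with $I\supseteq I'$ separates them. If the claim was made in $D'$, it equals $C_{D'}(i,I)$. It then contains neither event when $I\ne I'$, and does not separate them when $I=I'$. If it was made at $e\notin D'$, then ${\downarrow}e\cap D'$ belongs to $\mathcal Y(D')$ and is thin in $I'$, so again it does not separate them.

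Since claims grow, $f$ and $f'$ have a common window $I\supseteq I'$ in $D$. By the two observations, no member of $\mathcal Y(D)$ that is thin in $I$ separates them. They therefore share a block of $D$.

(b) Let $E=D_1\cup D_2$. A block of $E$ with window $I$ lies inside some claim $C_E(i,I)$. That claim was made in $D_1$ or in $D_2$, so the block lies entirely in one of these views. The same is trivially true of an event without a window. By (a), a block of $E$ that lies in $D_r$ is a union of blocks of $D_r$. Choosing such an $r$ for each block of $E$ gives the partition. $\square$

Let $w(Z)$ be the number of robots with an event in the block $Z$. Call a window *active at $e$* if no window strictly containing it is light at $e$. Fewer than $n/s$ windows of each length fail to be light. An active window is either the largest window or one half of a window that is not light. The number of active windows is therefore

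$$\nu\le1+2\ell n/s=O(\ell\sqrt n).$$

**Lemma 6.** *Let $D={\downarrow}e$. Each block of $D$ meets each robot's sequence of events in an interval, and*

$$\sum_Zw(Z)^2=O(\ell\,n^{5/2}).$$

*Proof:* The window of any event in $D$ is active, since otherwise the event would have been claimed at $e$ on a larger window. An event without a window lies in a single-tick window that is not light. There are at most $n^2/s$ such events, and each contributes at most 4 to the sum.

Fix a robot $i$ and an active window $I$. Every view, and every claim on $I$ or on a larger window containing it, meets the events of $i$ in $I$ in an initial segment. The events of $i$ with window $I$ therefore form an interval. The blocks divide it into consecutive intervals, belonging to distinct blocks $Z_1,\dots,Z_r$ in order. This proves the first statement.

For $k<r$, the blocks $Z_k$ and $Z_{k+1}$ are separated by a view $Y_k$ that is thin in $I$. It is either a member of $\mathcal Y(D)$ or the causal past that defines a claim $C_D(j,I)$. It splits no block with window $I$, so it contains $Z_1,\dots,Z_k$ and is disjoint from $Z_{k+1}$.

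A robot that has events both in $Z_{k+1}$ and in one of $Z_1,\dots,Z_k$ must exit $Y_k$ in $I$. Thus all but at most $s$ robots of $Z_{k+1}$ are appearing for the first time, and

$$\sum_{k=1}^rw(Z_k)\le n+s(r-1). \tag{15}$$

It remains to count the divisions between consecutive blocks, over all $i$ and $I$. Each is identified by the robot $i$ together with its last event in $Y_k$. If $Y_k\in\mathcal Y(D)$, this is the last event of $i$ in one of at most $n$ nonempty generators, which allows $n^2$ divisions in total. Each of the at most $n\nu$ claims on active windows allows at most $s$ more.

The sum of $w(Z)^2$ equals the sum, over robots $i$, of $w(Z)$ over the blocks in which $i$ has an event. Summing (15) gives

$$\sum_Zw(Z)^2\le\frac{4n^2}{s}+n^2\nu+s\,(n^2+sn\nu)=O(\ell\,n^{5/2}).\qquad\square$$

*Proof of Theorem 4:* Call $x_i^k$ *interior* to a set $Z$ of events if the $k$th and $(k+1)$th events of robot $i$ both lie in $Z$. Such a variable occurs in no term outside $Z$. The *summary* of $Z$ is the minimum of $\sum_{e\in Z}c_e$ over its interior variables, with the constant term dropped. By Lemma 6, the summary of a block is a quadratic function of at most $2dw(Z)$ scalars.

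*Stored data.* A view is described by the tick of each robot's last event in it. After event $e$, with $D={\downarrow}e$, each participant stores:

- the prior and the summaries of the blocks of $D$;
- the first and last tick of each block on each of its robots;
- the generators of $\mathcal Y(D)$;
- the view defining each claim $C_D(i,I)$ that it still holds on an active window.

By Lemma 6, these amount to $O(\ell n^{5/2})$ numbers.

A claim on an inactive window is discarded. In $D$ and in every larger view, it is contained in a claim on a strictly larger window. It therefore contains no event whose window is its own, and the same holds for the earlier claims that it replaced. Omitting it, or holding an earlier version, changes no window and no block.

*Update.* At an event $e$, let $D_1$ and $D_2$ be the previous views of the participants, taking an absent view to be empty. Then ${\downarrow}e=D_1\cup D_2\cup\{e\}$. The participants exchange their data and keep the later version of each generator and claim. They select a partition of $D_1\cup D_2$ as in Lemma 5(b), and then add the generator and claims of $e$. Every test in the definition of a block involves only stored ticks, and by Lemma 5(a) it suffices to test one event from each old block.

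By Lemma 5(a), each new block is a disjoint union of selected old blocks and possibly $\{e\}$. Its summary is found by adding their summaries and minimising over the variables that have become interior. Adding $J_0$ to all the summaries, and minimising over the remaining non-final variables, gives $V_{{\downarrow}e}$ up to a constant.

*Rounding.* Round coefficients to multiples of $\rho$ when a cost $c_e$ is first read, and whenever two or more pieces are combined. By induction, the stored summary of $Z$ is the exact summary of $\sum_{e\in Z}c_e$ plus at most $2|Z|-1$ rounding terms. Each of these is a quadratic function of at most $2nd$ scalars occurring in $Z$, with Hessian and gradient coefficients bounded by $\rho$. Since the pieces being combined are disjoint, no rounding term is counted twice.

The filter therefore solves exactly a problem with cost $J_D+\Delta$, where

$$\|\nabla^2\Delta\|\le\mu,\qquad\|\nabla\Delta(0)\|\le\mu,\qquad\mu=4ndT\rho.$$

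Choose $\rho$ so that $\mu\le1/(2\Gamma)$. The Hessian in the interior variables of any block is a principal submatrix of $\nabla^2J_D$, perturbed by at most $\mu$. It is thus at least $(2\Gamma)^{-1}\boldsymbol I$. This justifies each minimisation in the induction. By the Schur complement formula, it also bounds all stored coefficients by a polynomial in $n$, $T$ and $\Gamma$.

The perturbation changes $(\nabla^2J_D)^{-1}$, of which $\Sigma_D$ is a principal submatrix, by at most $2\Gamma^2\mu$. It changes the minimiser $x^*$ by at most $2\Gamma\mu(1+\|x^*\|)$, and $\|x^*\|\le\Gamma\|\nabla J_D(0)\|$ is polynomially bounded. Hence $\rho=\delta/\mathrm{poly}(n,T,\Gamma)$ suffices, and each stored number occupies $O(\log(nT\Gamma/\delta))$ bits. $\square$

The construction of Theorem 3 also bounds this task from below. Take $\Theta$ to be a sign matrix and $L$ a large multiple of $m^6$. Then $T$ and $\Gamma$ are polynomial in $n$, and (11), (13) and (14) place the exact estimate within $1/4$ of $\Theta_{kl}=\pm1$. Every deterministic pairwise filter with accuracy $1/2$ therefore needs at least $m^2$ bits per robot.

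## 5. Example

We illustrate Theorem 2 with a calculation that can be checked by hand. Two scalar robots have independent zero-mean priors, $F=1$, $b=0$ and unit weights. They meet once, with cost $\frac12(x_1-x_2)^2$. By (7) and (8), the record of robot 1 is then

$$x_1=2\xi_1,\qquad p_1=3\xi_1-2\xi_2.$$

The robots part, and each takes a landmark measurement with cost $\frac12(x_i-y_i)^2$ without informing the other. Robot 1 now holds

$$x_1=5\xi_1-2\xi_2,\qquad p_1=8\xi_1-4\xi_2-y_1,$$

and robot 2 holds the same expressions with the indices exchanged. Whenever the two records are brought together, (9) gives

$$\Sigma=\begin{bmatrix}5&-2\\-2&5\end{bmatrix}\begin{bmatrix}8&-4\\-4&8\end{bmatrix}^{-1}=\begin{bmatrix}2/3&1/12\\1/12&2/3\end{bmatrix},\qquad\hat x=\Sigma\begin{bmatrix}y_1\\y_2\end{bmatrix}.$$

For comparison, run the centralised Riccati recursion. The variance of $(x_1+x_2)/\sqrt2$ passes through $1,2,2,3,\frac34$, and that of $(x_1-x_2)/\sqrt2$ passes through $1,2,\frac25,\frac75,\frac7{12}$. The final values are the eigenvalues $\frac23\pm\frac1{12}$ of $\Sigma$.

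## 6. Conclusion

The broadcast in centralised-equivalent localisation filters comes from storing the value function through its Hessian or covariance. When it is stored through its extremals, a measurement affects only the robots involved. For the quadratic model in real arithmetic, $O(n)$ numbers per robot then retain the centralised solution, and $O(n^2)$ give every robot the optimum over its causal past. Neither order can be reduced by a deterministic continuous filter without unbounded worst-case loss.

Two questions remain open. In bits, we have placed the required memory only between $n^2$ and $n^{5/2}$, up to logarithmic factors. We have also not bounded the difference between the quadratic and nonlinear estimates when robots linearise about their own, possibly stale, information.
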